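\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{\bf\Large Copositivity Detection of Tensors: A Proof by Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric tensor is strictly copositive when its form is positive on the standard simplex. Chen, Huang and Qi proved that every sufficiently fine simplicial partition certifies this property: on each piece, all barycentric coefficients of the form are positive. In this paper, we prove their theorem by one chain of inequalities. We add a constant to make the entries of the tensor nonnegative, and then replace every vertex of a piece by the componentwise minimum of its vertices. Neither uniform continuity nor a Taylor expansion is needed. The resulting mesh size is explicit and requires no upper bound on the entries. We then deduce finite termination of the detection algorithm under two conditions on its rules, and give examples showing that neither condition can be omitted.
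\end{abstract}

\section{Introduction}

Copositive tensors, introduced by Qi \cite{Qi}, are the symmetric tensors whose forms are nonnegative at all nonnegative vectors. They arise in conic reformulations of polynomial optimization \cite{PVZ} and in tensor complementarity problems \cite{CQW}. Recognizing them is hard already for matrices \cite{MK}.

Bundfuss and D\"ur \cite{BD} proposed to test a matrix by cutting the standard simplex into small simplices and checking finitely many signs on each. Chen, Huang and Qi \cite{CHQ} extended the method to tensors. Their main theorem \cite[Theorem 4.3]{CHQ} says that a strictly copositive tensor passes the test on every sufficiently fine partition, and their later algorithm \cite{CHQ2} also relies on it. Iqbal et al.\ \cite{IAAA} used simplicial partitions to approximate the copositive tensor cone. Recently, Ahmadi et al.\ \cite{ADHS} obtained related certificates, with a bound on the number of pieces, within their theory of disjunctive sums of squares.

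We know of two routes to the main theorem. The first, taken in \cite{BD,CHQ}, is topological. The multilinear form of an $m$-th order tensor is positive on the diagonal of the $m$-fold product of the simplex. By uniform continuity, it stays positive within a fixed distance of the diagonal, and one checks that tuples of nearby vertices lie within that distance. This argument is not long, but it gives no value for the mesh size. The second route regards the tested numbers as Bernstein coefficients and bounds their distance from values of the form; see Prautzsch and Kobbelt \cite{PK}, who use a Taylor expansion, and Leroy \cite{Leroy}. Both routes show that each tested number is \emph{close to} a value of the form.

Only a lower bound is required, however, and for a nonnegative tensor a lower bound holds term by term. Since every tensor becomes nonnegative after adding a constant, this observation proves the whole theorem. The only fact from analysis that remains is that the form attains its minimum on the simplex.

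The ingredients are familiar elsewhere. Adding a constant to all entries is a usual normalization in standard quadratic optimization \cite{Bomze}, and it serves as a perturbation in \cite[Theorem 5.2]{CHQ}. Bounding an increasing function at the lower corner of a box is basic in monotonic optimization \cite{Tuy}. The componentwise minimum of probability vectors occurs in Doeblin's minorization argument for Markov chains. We have not seen these devices used to prove the present theorem.

Section 2 fixes the notation. Section 3 contains the new proof, which uses no other result of this paper or of \cite{CHQ}. Section 4 derives the consequences for the detection algorithm. Section 5 shows by two examples that the termination statement \cite[Theorem 5.1]{CHQ} needs hypotheses on the rules of the algorithm, and Section 6 concludes.

\section{Preliminaries}

Let $m,n\geq 2$ and $[n]=\{1,\dots,n\}$. We write $S_{m,n}$ for the space of real symmetric tensors $\cA=(a_{j_1\cdots j_m})$ of order $m$ and dimension $n$, and $\cE$ for the tensor of all ones. Inequalities between vectors, and nonnegativity of tensors, are meant entrywise. For $\bx_1,\dots,\bx_m,\bx\in\mathbb{R}^n$, put
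\begin{equation}\label{e21}
\langle\cA,\bx_1\circ\cdots\circ\bx_m\rangle=\sum_{j_1,\dots,j_m\in[n]}a_{j_1\cdots j_m}(\bx_1)_{j_1}\cdots(\bx_m)_{j_m}
\end{equation}
and $\cA\bx^m=\langle\cA,\bx\circ\cdots\circ\bx\rangle$. The standard simplex is
\[
S_0=\{\bx\geq\mathbf{0}:\|\bx\|_1=1\}=\conv\{\be_1,\dots,\be_n\}.
\]

\begin{definition}[\cite{Qi}]
A tensor $\cA\in S_{m,n}$ is \emph{copositive} if $\cA\bx^m\geq0$ for every $\bx\geq\mathbf{0}$. It is \emph{strictly copositive} if $\cA\bx^m>0$ for every nonzero $\bx\geq\mathbf{0}$.
\end{definition}

By homogeneity, both properties can be checked on $S_0$.

A \emph{simplex} will be a set $S=\conv\{\bu_1,\dots,\bu_n\}\subseteq S_0$ with affinely independent vertices. Its diameter is $d(S)=\max_{i,j}\|\bu_i-\bu_j\|_2$. The \emph{coefficients} of $\cA$ on $S$ are the numbers
\[
\langle\cA,\bu_{i_1}\circ\cdots\circ\bu_{i_m}\rangle,\qquad i_1,\dots,i_m\in[n].
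\]
A \emph{simplicial partition} of $S$ is a family $\widetilde S=\{S_1,\dots,S_r\}$ of simplices with union $S$ and pairwise disjoint relative interiors. Its mesh size is $d(\widetilde S)=\max_k d(S_k)$.

\section{Detection criteria based on monotonicity}

We begin with the standard reason why coefficients certify copositivity; compare \cite[Lemma 4.2 and Proposition 5.1]{CHQ}. It gives the converse of the main theorem and is used in Sections 4 and 5.

\begin{lemma}\label{l31}
Suppose that all coefficients of $\cA\in S_{m,n}$ on a simplex $S$ are nonnegative. Then $\cA\bx^m\geq0$ on $S$. If the form is also positive at every vertex of $S$, then $\cA\bx^m>0$ on $S$.
\end{lemma}

\begin{proof}
For a convex combination $\bx=\sum_i\lambda_i\bu_i$ of the vertices,
\[
\cA\bx^m=\sum_{i_1,\dots,i_m\in[n]}\lambda_{i_1}\cdots\lambda_{i_m}\langle\cA,\bu_{i_1}\circ\cdots\circ\bu_{i_m}\rangle\geq\sum_{i\in[n]}\lambda_i^m\,\cA\bu_i^m.\qedhere
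\]
\end{proof}

We now prove the main theorem. Its last sentence is \cite[Theorem 4.3]{CHQ}.

\begin{theorem}\label{t31}
Let $\cA\in S_{m,n}$ be strictly copositive. Then there is $\varepsilon>0$ such that all coefficients of $\cA$ are positive on every simplex $S$ with $d(S)<\varepsilon$. In particular, they are positive on every member of every simplicial partition $\widetilde S$ of $S_0$ with $d(\widetilde S)<\varepsilon$.
\end{theorem}

\begin{proof}
Let $\mu=\min_{\bx\in S_0}\cA\bx^m>0$, choose $c\geq0$ so that $\cB=\cA+c\,\cE$ is nonnegative, and put
\begin{equation}\label{e31}
\varepsilon=\frac1n\left(1-\Big(\frac{c}{\mu+c}\Big)^{1/m}\right)>0.
\end{equation}
For vectors in $S_0$, replacing $\cA$ by $\cB$ adds $c$ to \eqref{e21}, because the components of each vector sum to $1$.

Let $S=\conv\{\bu_1,\dots,\bu_n\}$ have $d(S)<\varepsilon$, and let $\bw$ be the componentwise minimum of its vertices. Then $w_j>(\bu_1)_j-\varepsilon$ for each $j$, so $\|\bw\|_1>1-n\varepsilon\geq0$. Hence
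\[
\langle\cB,\bu_{i_1}\circ\cdots\circ\bu_{i_m}\rangle\;\geq\;\cB\bw^m\;\geq\;(\mu+c)\|\bw\|_1^m\;>\;(\mu+c)(1-n\varepsilon)^m\;=\;c.
\]
The first inequality holds term by term, since $\cB$ is nonnegative and $\bu_i\geq\bw\geq\mathbf{0}$. The second holds since $\bw/\|\bw\|_1\in S_0$. Subtracting $c$ gives $\langle\cA,\bu_{i_1}\circ\cdots\circ\bu_{i_m}\rangle>0$.
\end{proof}

\begin{remark}
The same $\varepsilon$ works for all tensors in $S_{m,n}$ whose entries are at least $-c$ and whose forms are at least $\mu$ on $S_0$. These forms have no common modulus of continuity, since their entries may be arbitrarily large. So the proof gives a uniformity that a direct continuity or Taylor estimate does not.
\end{remark}

\begin{remark}
For fixed $m$, $n$ and $c>0$, the value \eqref{e31} has order $\mu$ as $\mu\to0$. If the entries are also bounded above, the second-order estimates of \cite{PK,Leroy} allow the larger order $\sqrt\mu$. Without an upper bound, the order $\mu$ cannot be improved. To see this, take $n=2$, $0<\mu<1/m$, $a>0$ and
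\[
\cA\bx^m=\ell(\bx)^2(x_1+x_2)^{m-2}+\mu(x_1+x_2)^m,\qquad \ell(\bx)=ax_1-x_2/a.
\]
For vectors in $S_0$, the value \eqref{e21} is $\mu$ plus the average of $\ell(\bx_i)\ell(\bx_j)$ over the pairs $i<j$. Thus all entries are at least $-1$, and the minimum of the form on $S_0$ is $\mu$. For $\bv=(m\mu,1-m\mu)$, the coefficient $\langle\cA,\bv\circ\be_2\circ\cdots\circ\be_2\rangle$ tends to $-\mu$ as $a\to\infty$, although $\conv\{\bv,\be_2\}$ has diameter only $\sqrt2\,m\mu$.
\end{remark}

\section{Detection algorithm and its termination}

The procedure of \cite[Algorithm 5.1]{CHQ} can be described as follows.

\begin{center}
\begin{tabular}{@{}l@{}}
\hline
\multicolumn{1}{c}{\bf Algorithm 4.1. The copositivity test of Chen, Huang and Qi}\\
\hline
{\bf Input:} $\cA\in S_{m,n}$. Start with a list containing only $S_0$.\\
While the list is nonempty, remove a simplex $S$ from it, and:\\
\qquad if the form is negative at a vertex of $S$, return ``not copositive'';\\
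\qquad otherwise, if all coefficients on $S$ are nonnegative, discard $S$;\\
\qquad otherwise, partition $S$ into two simplices and add both to the list.\\
Return ``copositive''.\\
\hline
\end{tabular}
\end{center}

Any answer returned is correct, by Lemma \ref{l31}. The algorithm leaves open how a simplex is selected and how it is split. Say that a simplex has \emph{generation} $k$ if it arises from $S_0$ by $k$ successive splits. We use two conditions that are customary for branch-and-bound methods.
\begin{itemize}
\item[(E)] \emph{Exhaustive splitting.} There are numbers $\delta_k\to0$ such that every simplex of generation $k$ has diameter at most $\delta_k$.
\item[(F)] \emph{Fair selection.} In an infinite run, every simplex placed on the list is eventually selected.
\end{itemize}

\begin{theorem}\label{t41}
Let $\cA\in S_{m,n}$, and suppose that {\rm(E)} holds.

{\bf (i)} If $\cA$ is strictly copositive, then Algorithm 4.1 stops under any selection rule. It takes fewer than $2^{K+1}$ iterations, where $K$ is any index with $\delta_K<\varepsilon$ and $\varepsilon$ is given by \eqref{e31}.

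{\bf (ii)} If $\cA$ is not copositive and {\rm(F)} holds, then Algorithm 4.1 stops.
\end{theorem}

\begin{proof}
(i) By Theorem \ref{t31}, no simplex of generation $K$ is split. So at most $1+2+\cdots+2^K$ simplices are ever listed.

(ii) We argue as in \cite[Theorem 4.4]{CHQ}. Choose $\bx\in S_0$ and $\rho>0$ such that the form is negative within distance $\rho$ of $\bx$. By Lemma \ref{l31}, no simplex containing $\bx$ is discarded. If the run were infinite, then by (F) it would select a simplex containing $\bx$ from every generation $k$. Once $\delta_k<\rho$, the form is negative at the vertices of that simplex and the algorithm stops, a contradiction.
\end{proof}

Condition (F) holds for first-in, first-out selection. Condition (E) fails for some plausible splitting rules \cite{Dickinson}, but it holds for the rule implemented in \cite[Algorithm 6.1]{CHQ}. This is a theorem of Kearfott \cite{Kearfott}, whose proof we include for completeness.

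\begin{proposition}\label{p41}
If every split bisects a longest edge at its midpoint, then {\rm(E)} holds with $\delta_k=\sqrt2\,(\sqrt3/2)^{\lfloor k/(n-1)\rfloor}$.
\end{proposition}

\begin{proof}
Let $\bv$ be the midpoint of a longest edge $\conv\{\bu_p,\bu_q\}$, of length $L$. For each vertex $\bu_i$,
\[
\|\bv-\bu_i\|_2^2=\tfrac12\|\bu_p-\bu_i\|_2^2+\tfrac12\|\bu_q-\bu_i\|_2^2-\tfrac14L^2\leq\tfrac34L^2.
\]
So, in any descendant of a simplex $T$, an edge longer than $\frac{\sqrt3}{2}d(T)$ must join two vertices of $T$. While such an edge exists, each bisection removes one vertex of $T$ from each child. After $n-1$ generations no such edge remains. The bound follows by iteration, since $d(S_0)=\sqrt2$.
\end{proof}

\section{Examples}

In \cite[Theorem 5.1]{CHQ}, termination is asserted for all strictly copositive and all non-copositive tensors, with no stated condition on the rules. The following examples show that (E) and (F) cannot be omitted from Theorem \ref{t41}. They do not affect the main theorem.

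\begin{example}
Let $\cA\in S_{3,2}$ have $a_{111}=a_{222}=1$ and $a_{112}=a_{122}=-\frac16$. Then
\[
\cA\bx^3=(x_1+x_2)\left(x_1^2-\tfrac32x_1x_2+x_2^2\right),
\]
so $\cA$ is strictly copositive. For $\bv_s=(s,1-s)$ we have $\langle\cA,\be_1\circ\be_1\circ\bv_s\rangle=(7s-1)/6$. Fix $0=s_0<s_1<\cdots<\frac17$, and always split $\conv\{\be_1,\bv_{s_k}\}$ at $\bv_{s_{k+1}}$. Each of these segments has a negative coefficient, so none is discarded. The algorithm never stops, whatever the selection rule.
\end{example}

\begin{example}
Let $\cA\in S_{4,2}$ be given by
\[
\cA\bx^4=x_1(2x_1-x_2)(x_1-2x_2)^2.
\]
The value at $(1,3)$ is $-25$, so $\cA$ is not copositive. Run \cite[Algorithm 6.1]{CHQ}, which bisects a longest edge and selects depth-first. The form is nonnegative at $\be_1$ and $\be_2$, and $S_0$ cannot be discarded, so $S_0$ is bisected. That algorithm next selects $H=\conv\{\be_1,(\frac12,\frac12)\}$, and turns to the other half only after all of $H$ has been discarded.

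On $H$ the form is positive, except for a zero at $\bz=(\frac23,\frac13)$. All vertices produced in $H$ have dyadic coordinates, so the form is positive at them. By Lemma \ref{l31}, a segment containing $\bz$ is never discarded. Hence the algorithm stays in $H$ forever, although (E) holds.
\end{example}

\section{Conclusions}

We proved the theorem of Chen, Huang and Qi by shifting the tensor to a nonnegative one and comparing all its coefficients on a simplex with its value at a single vector. This replaces the continuity argument by a termwise inequality and gives the explicit mesh size \eqref{e31}. With longest-edge bisection and first-in, first-out selection, their algorithm stops on every tensor that is strictly copositive or not copositive.

\end{document}
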